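# NO UNIVERSAL THRESHOLD FOR BEST-RESPONSE CONVERGENCE UNDER HEDGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a learner converges to a pure action, can a suitable learning rate make its best response converge too? A recent paper shows that it can in a family of boundary games: under continuous-time Hedge with learning rate $t^{-\alpha}$, the best response settles for $\alpha>3/7$, however many actions tie at the limit. We show that no exponent gives this guarantee in general games. We construct one two-player game, with 16 actions per player, that defeats every $\alpha\in(0,1)$. Play converges from every initialization and one player's limit is pure, yet that player's best response switches infinitely often from almost every initialization. The switching persists for unequal exponents and for the learning rates $(1+\log t)^{c}/t$, $c>0$. An eight-player version also defeats Tsallis regularization at every common exponent. We then show that *every* number in $[3/7,1)$ is the sharp threshold of Hedge in some multiplayer game. For example, a chain of $k$ inspection games has threshold $(2k+1)/(2k+5)$, so the square-root schedule already fails at $k=2$. Our examples are general-sum games built from exactly resonant components, whose coupling can be arbitrarily weak.

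## 1 INTRODUCTION

Follow-the-regularized-leader (FTRL) ranks actions by their accumulated payoffs. A best response ranks them by their current payoffs. The two rankings can disagree at arbitrarily late times, even when play converges. The paper *Best Response Convergence* [1] studies this disagreement at *boundary equilibria*, where a player's limiting pure action ties with other actions. In its games, Hedge with learning rate $t^{-\alpha}$ has an eventually constant best response if $\alpha>3/7$. If $\alpha<3/7$, the best response almost always keeps switching. The number of tied actions does not matter. We ask how far this result extends. Does $3/7$, or some larger exponent, work in every game where play converges to a boundary equilibrium?

**Drift vs. resonance.** The threshold in [1] comes from comparing two quantities. A drift of order $t^{\alpha-1}\log t$ favors the limiting action, and an oscillation of amplitude $t^{-(1+3\alpha)/4}$ periodically opposes it. In a larger game, one oscillation can drive another at its natural frequency. This changes the amplitude while leaving the drift and the limit of play intact.

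Consider a firm that chooses whether to violate a rule ($a=1$) and an inspector who chooses whether to stay away ($b=1$). The payoffs of the firm and the inspector are

$$
\begin{array}{c|cc}
 & b=0 & b=1\\ \hline
a=0 & (0,0) & (0,0)\\
a=1 & (-1,1) & (2,0)
\end{array}
\tag{1}
$$

This game has the payoff differences of the 1-boundary game in [1], so its threshold is $3/7$. Now take two copies, and let the first inspector have a small effect on the second firm's cost of violating. However small this effect is, the threshold jumps to $5/9$. Longer chains raise it further, and one feedback link removes the stable range altogether.

**Contributions.** All our results concern continuous-time learning with expected payoffs, as do the theorems of [1].

**A game with no stable exponent.** We give a fixed $16\times16$ game in which the best response under Hedge switches infinitely often, for almost every initialization and every pair of exponents $\alpha_A,\alpha_B\in(0,1)$ (Theorem 1). When $\alpha_B\le\alpha_A$, play converges to a boundary equilibrium from every initialization (Proposition 1). Both conclusions also hold for common rates $(1+\log t)^c/t$. In an eight-player version, they hold for Tsallis FTRL under the fast-pruning condition of [1].

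**Every larger threshold occurs.** For each $\alpha^\star\in[3/7,1)$, we give a multiplayer game with two actions per player whose sharp threshold under Hedge is $\alpha^\star$ (Theorem 2). Above it, best responses settle from every initialization. Below it, they keep switching from almost every initialization.

## 2 RELATED WORK

**Best responses at boundary equilibria.** The closest work is [1]. Its Theorem 3 treats the $k$-boundary games under Hedge. It proves stability if $5\alpha_A+2\alpha_B>3$, and switching for almost every initialization under the opposite strict inequality. Its Propositions 6 and 7 treat Euclidean and Tsallis FTRL with one tied alternative. We know of no earlier example with convergence to a pure action and persistent switching at every exponent. We adapt three ideas from [1]: a fixed best response forces approach to a reference path, an energy with a cross term gives decay rates, and volume preservation excludes faster decay. We prove the versions we need.

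**FTRL and non-convergence.** Regularized learning can be recurrent [7], and non-strict equilibria are not asymptotically stable at constant learning rates [4]. So and Ma [10] relate the stability of smoothed best-response dynamics to the spectrum of the game Jacobian. Anagnostides et al. [2] exploit the difference between accumulated and current gradients to keep FTRL away from stationarity for a smooth objective. Our games are finite, and their strategies converge. Dagan et al. [3] use a cascade of frequency-doubling oscillators to prove regret lower bounds for fixed-rate Optimistic Hedge. Our cascades use equal frequencies and vanishing learning rates.

**Dynamical-systems methods.** A perturbation of size $\rho$ generically splits the eigenvalue of a Jordan block of size $n$ by order $\rho^{1/n}$; see [8] for this theory of Vishik, Lyusternik, and Lidskii. Such splittings underlie flutter in mechanics [5]. Our construction obtains the perturbation from the learning drift itself. We also use first-order averaging [9], a standard invariant-cone argument, and the principle of proving convergence of a cascade one component at a time [11].

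## 3 MODEL AND COUPLED INSPECTION GAMES

Each player holds accumulated payoffs $U_t(a)$ for $t\ge1$. Their derivative is the expected payoff of $a$ against the opponents' current mixed strategies. The finite vectors $U_1$ form the *initialization*, and "almost every" refers to Lebesgue measure on them. We write $\lesssim$ for an eventual inequality up to a constant, and $\asymp$ when it holds in both directions.

**FTRL and schedules.** A player with inverse learning rate $\lambda(t)$ chooses the mixed strategy $\mathbf p$ maximizing $\langle\mathbf p,U_t\rangle-\lambda(t)\Phi(\mathbf p)$. All players use the same regularizer. Hedge uses $\Phi(\mathbf p)=\sum_a\mathbf p(a)\log\mathbf p(a)$. Tsallis FTRL uses $\Phi(\mathbf p)=-\frac{\beta}{\beta-1}\sum_a\mathbf p(a)^{1-1/\beta}$ with $\beta>1$. With two actions, action 1 has probability $G(s)$, where $s=(U_t(0)-U_t(1))/\lambda(t)$ and

$$
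G(s)=\frac1{1+e^s}\quad\text{(Hedge)},\qquad s=G(s)^{-1/\beta}-(1-G(s))^{-1/\beta}\quad\text{(Tsallis)}. \tag{2}
$$

Firms use $\lambda_A=1/\eta_A$, and inspectors use $\lambda_B=1/\eta_B$.

**Definition 1** (Admissible schedule). A schedule is *admissible* in either of these cases.

1. $\lambda_A=t^{\alpha_A}$ and $\lambda_B=t^{\alpha_B}$ with $\alpha_A,\alpha_B\in(0,1)$. For Tsallis FTRL we also require $\alpha_A+(1-\alpha_B)/\beta<1$.
2. $\lambda_A=\lambda_B=t(1+\log t)^{-c}$ with $c>0$. Here we set $\alpha_A=\alpha_B=1$.

The Tsallis requirement is the fast-pruning condition of [1]. It holds automatically for common exponents. The second case pushes the continuous-time regret bound $O(\lambda(T))$ of [6] to within a logarithmic factor of linear.

**Coupled inspection games.** There are sites $j=1,\dots,k$. At site $j$, a firm chooses $a_j\in\{0,1\}$ and an inspector chooses $b_j\in\{0,1\}$. Their payoffs are

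$$
-a_j\Xi_j\qquad\text{and}\qquad a_j(1-b_j),
$$

where $\Xi_j$ is the cost of violating. Put $\varphi_j\doteq1-3b_j$. Taking $\Xi_j=\varphi_j$ gives independent copies of (1). We fix an arbitrary coupling strength $\kappa>0$.

**Definition 2** (Loop games). The *loop game* has four sites, eight players, and

$$
\Xi_1=\varphi_1,\qquad \Xi_2=\varphi_2+\kappa\varphi_1\varphi_4,\qquad \Xi_3=\varphi_3+\kappa\varphi_2,\qquad \Xi_4=\varphi_4+\kappa\varphi_3 .
$$

In the *two-player loop game*, player $A$ chooses $a\in\{0,1\}^4$ and receives the sum of the firms' payoffs. Player $B$ chooses $b\in\{0,1\}^4$ and receives the sum of the inspectors' payoffs. In this version both players always use Hedge, over all 16 actions.

**Definition 3** (Chain games). For $k\ge2$ and $p\in[0,1/2]$, the $(k,p)$*-chain game* has

$$
\Xi_1=\varphi_1,\qquad \Xi_2=\varphi_2+\kappa a_0\varphi_1,\qquad \Xi_j=\varphi_j+\kappa\varphi_{j-1}\quad(3\le j\le k).
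$$

If $p=0$, then $a_0$ is the constant 1. If $p>0$, an additional *gate player* chooses $a_0\in\{0,1\}$, receives $-pa_0\varphi_1$, and uses $\lambda_A$.

We write $y_j\doteq\Pr(a_j=1)$, $q_j\doteq\Pr(b_j=1)$, and $x_j\doteq\mathbb E\,\Xi_j$. Compliance at site $j$ is uniquely best when $x_j>0$, and violation is uniquely best when $x_j<0$. The best response *switches infinitely often* if some $x_j$ takes both signs at arbitrarily late times. In that case no action of firm $j$, or of player $A$, remains a best response forever.

Let $X_j$ and $H_j$ be the accumulated advantages of action 0 for firm $j$ and inspector $j$. In the two-player game, these are $U^A_t(0)-U^A_t(e_j)$ and $U^B_t(0)-U^B_t(e_j)$, where $e_j$ is a unit vector. In all cases,

$$
\dot X=x,\qquad \dot H=y,\qquad s\doteq X/\lambda_A,\qquad r\doteq H/\lambda_B. \tag{3}
$$

## 4 RESULTS

We first identify the limit of play. We then show that best responses fail to settle in the loop games, and finally determine when they settle in the chain games. The proofs are in the appendices.

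**Convergence of play.** In the *boundary profile*, all firms and the gate player choose 0, and the $b_j$ are independent with $q_j=1/3$. Every player is indifferent among all of its actions there, so this profile is a Nash equilibrium.

**Proposition 1.** *In the loop and chain games, every admissible schedule and every initialization give $q_j\to1/3$ and $T^{-1}\int_1^Ty_j\,dt\to0$. If $\alpha_B\le\alpha_A$, the mixed strategies converge to the boundary profile.*

The reason is that $\Xi_j-\varphi_j$ always contains a factor from an earlier site. Once the earlier sites converge, site $j$ plays (1) with a vanishing disturbance.

**A game with no stable exponent.** Although the disturbance vanishes, it determines the behavior of best responses.

**Theorem 1.** *Fix $\kappa>0$ and any admissible schedule. The best response switches infinitely often for almost every initialization in each of these settings:*

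*(i) the two-player loop game under Hedge;*

*(ii) the eight-player loop game under Hedge or Tsallis FTRL.*

Here is the intuition. Sites 2, 3, and 4 are oscillators of equal frequency, and their one-way coupling forms a Jordan block of size three. The link from site 4 back to site 2 has strength $\kappa x_1$. To keep firm 1 compliant as its learning rate falls, $x_1$ must have a positive drift $\varepsilon(t)$. This drift closes the loop and splits the common frequency in proportion to the three cube roots of $\varepsilon(t)$. Two of these roots are not real, so one mode grows. Thus the drift that stabilizes a single site destabilizes the loop.

**Sharp thresholds in chains.** Without feedback, each full link amplifies the oscillation by the number of elapsed cycles, which has order $t^{(1-\alpha)/2}$. The gate is open with probability of order $t^{-p(1-\alpha)}$, so it provides a fractional link.

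**Theorem 2.** *Fix $\kappa>0$. In the $(k,p)$-chain game, let all players use Hedge with learning rate $t^{-\alpha}$, $\alpha\in(0,1)$. Put $\mu\doteq k-2p$ and*

$$
\alpha^\star\doteq\frac{2\mu+1}{2\mu+5}.
$$

*(i) If $\alpha>\alpha^\star$, then from every initialization action 0 is eventually the unique best response of every player.*

*(ii) If $\alpha<\alpha^\star$, then the best response switches infinitely often for almost every initialization.*

Since $\mu$ ranges over $[1,\infty)$, every number in $[3/7,1)$ is a sharp threshold. Table 1 compares the games. Under Hedge, the limiting Jacobian $\partial x/\partial r$ has the single eigenvalue $2/3$ in all of them. Its spectrum therefore does not determine the threshold.

Table 1: Best responses under Hedge with a common exponent. Play converges in every row.

| Game | Threshold | At $\alpha=1/2$ |
|---|---|---|
| Independent copies of (1), by [1] | $3/7$ | settle |
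| $(k,0)$-chain, $k=2,3,4,\dots$ | $5/9,\ 7/11,\ 9/13,\dots$ | almost always switch |
| $(k,p)$-chain | any value in $[3/7,1)$ | depends on $k-2p$ |
| Loop games | no stable $\alpha\in(0,1)$ | almost always switch |

## 5 CONCLUSION

Convergence to a pure action does not imply best-response convergence under any polynomial Hedge schedule $t^{-\alpha}$, $0<\alpha<1$, even with two players. In multiplayer games that do have a threshold, it can lie anywhere in $[3/7,1)$. An extension of [1] therefore needs assumptions on how the tied actions interact.

Our examples use exact resonance, so they do not exclude a positive result for generic games or zero-sum games. We make no claim about Euclidean FTRL, discrete time, or equality in Theorem 2. For $\alpha_B>\alpha_A$, we prove convergence of the firms' strategies only in time average. We ran no simulations.

## A RESPONSE ESTIMATES

We write $D\doteq t\,d/dt$ and

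$$
f\doteq1-3G,\qquad r_\star\doteq G^{-1}(1/3)>0,\qquad C\doteq f'(r_\star)>0.
$$

An eventually positive function is *tame* if its logarithm has bounded $D$-derivative for large $t$.

**Scales.** For large $t$, define

$$
\bar y\doteq r_\star\dot\lambda_B,\quad \bar s\doteq G^{-1}(\bar y),\quad \sigma\doteq\frac{\bar y}{|G'(\bar s)|},\quad d\doteq\frac{t\bar y}{\lambda_B},\quad \omega\doteq\sqrt{\frac{Cd\,t}{\lambda_A\sigma}},\quad \varepsilon\doteq\frac{d}{dt}(\lambda_A\bar s).
$$

By (2), $G(s)\sim e^{-s}$ for Hedge and $G(s)\sim s^{-\beta}$ for Tsallis as $s\to\infty$. Differentiating (2) shows that these relations can be differentiated twice. Hence $\sigma\sim1$ or $\sigma\sim\bar s/\beta$, respectively. For small $u$, uniformly in large $t$,

$$
G(\bar s+\sigma u)=\bar y\,(1-u+O(u^2)),\qquad G'(\bar s+\sigma u)=G'(\bar s)(1+O(u)). \tag{4}
$$

The functions $\lambda_A,\lambda_B,\bar y,\bar s,\sigma,d,\omega$ are tame. Moreover, $\bar y$ eventually decreases to zero and $d\to d_\infty\doteq\alpha_Br_\star$.

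Put $\gamma=0$ for Hedge and $\gamma=(1-\alpha_B)/\beta$ for Tsallis. Since $D\bar s=-\sigma D\log\bar y$, we have $\varepsilon\sim(\alpha_A+\gamma)\lambda_A\bar s/t$. For polynomial schedules, $\omega^2\asymp t^{1-\alpha_A-\gamma}$. For the other schedules, $\omega$ has the order of a positive power of $\log t$. In every case,

$$
\omega\to\infty,\qquad 1\lesssim\varepsilon\omega^2\asymp\bar s/\sigma\lesssim\log\omega. \tag{5}
$$

We also use the tame function

$$
\rho\doteq\begin{cases}\lambda_A\bar s/t+\eta_B+\eta_A\bar y&\text{in the two-player loop game,}\\ \lambda_A\bar s/t&\text{otherwise,}\end{cases}
$$

and put $m\doteq\omega\varepsilon+\rho$. Both tend to zero, and $\varepsilon\lesssim\rho$.

In the two-player game, $(\varepsilon,\eta_B,\eta_A\bar y)/\rho$ has a limit $(c_1,c_2,c_3)\ne0$. This is because each term is asymptotic to a constant times a product of powers of $t$, $\log t$, and $\log\log t$. In the other games, we put $c_1\doteq\lim\varepsilon/\rho>0$ and $c_2=c_3=0$.

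**Responses.** We write $x=F(r,\pi)$ and $y=Y(s,t)$, where $\pi$ is a scalar parameter.

When every player has two actions, $Y_j=G(s_j)$, and $F_j$ is $\Xi_j$ with each $\varphi_l$ replaced by $f(r_l)$. Without a gate, we set $\pi=0$. With a gate, we also replace $a_0$ by

$$
\pi=g\doteq\Pr(a_0=1)=G(ps_1+\chi\eta_A). \tag{6}
$$

Here $\chi$ is constant in time, because the gate player's accumulated advantage has derivative $p\dot X_1$.

In the two-player game, payoffs are additive over a player's own coordinates. Up to terms independent of the action,

$$
U^A_t(a)=-X\cdot a+J^A(a),\qquad U^B_t(b)=-H\cdot b+J^B(b),
$$

where $J^A,J^B$ are constant in time and vanish at $0$ and at each $e_j$. We set $\pi=\eta_B$. Then $F(r,\eta)$ is the mean of $\Xi$ under the weights $\exp(-r\cdot b+\eta J^B(b))$.

We always fix $\chi$ or $(J^A,J^B)$ and regard $(X,H)$ as the state. The vector field in (3) is smooth and bounded, so its flow is a global diffeomorphism.

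**Lemma 1.** *In the two-player loop game, the following hold.*

*(a) Uniformly in $r$ and $s$, $F(r,\eta)=F(r,0)+O(\eta)$ and $Y_j=(1+O(\eta_A))G(s_j)$. The map $F(\cdot,0)$ is that of the eight-player game.*

*(b) If $s-\bar s\mathbf 1\to0$, then $Y_j=(1+O(\eta_A\bar y))G(s_j)$ and*

$$
\partial_{s_l}Y_j=\mathbf 1\{j=l\}G'(s_j)+O(\eta_A\bar y^2),\qquad \partial_{s_4}Y_2=-\eta_A\bar y^2\big(J^A(e_2+e_4)+o(1)\big).
$$

*(c) The quantity $L(J^B)\doteq\big[C^{-1}\partial_{r_4}\partial_\eta F_2-\kappa\,\partial_\eta F_1\big](r_\star\mathbf 1,0)$ is a nonzero linear functional of $J^B$.*

*Proof.* Each weight differs from a product weight by a factor $1+O(\eta)$. This proves (a).

For (b), put $\xi_l=e^{-s_l}$. The ratio $Y_j/G(s_j)$ is smooth in $(\xi,\eta_A)$ near zero, and it equals one if $\xi=0$ or $\eta_A=0$. It therefore has the form $1+\eta_A\sum_l\xi_lR_{jl}(\xi,\eta_A)$ with smooth $R_{jl}$. For $l\ne j$, its $\xi_l$-derivative at $\xi=0$ is $e^{\eta_AJ^A(e_j+e_l)}-1$. Thus $R_{24}(0,0)=J^A(e_2+e_4)$. Now use $\partial_{s_l}=-\xi_l\partial_{\xi_l}$ and $\xi_l\sim\bar y$.

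For (c), we have $\partial_\eta F_j(r,0)=\operatorname{Cov}(\Xi_j,J^B)$ under the product distribution, which is linear in $J^B$. Take $J^B=b_2b_4$ and $r_1=r_2=r_\star$. Then $\partial_\eta F_1=0$ and $\partial_\eta F_2=-\frac23G(r_4)$. Since $G'(r_\star)=-C/3$, we get $L=2/9$. □

## B EQUILIBRIUM CONVERGENCE PROOFS

**Proof of Proposition 1.** We show by induction on $j$ that $r_j\to r_\star$. Suppose this holds at all earlier sites, and drop the index $j$. The definitions of the games and Lemma 1(a) give

$$
x=f(r)+o(1),\qquad y=(1+o(1))G(s).
$$

Define $V(r)\doteq\int_{r_\star}^rf$, $\Psi(s)\doteq\int_s^\infty G$, and

$$
E\doteq\lambda_BV(r)+\bar yX+\lambda_A\Psi(s).
$$

Differentiating along (3), with $f=f(r)$ and $G=G(s)$, gives

$$
\dot E=\dot\lambda_B\big[V-(r-r_\star)f\big]+f\,(y-G)+(\bar y-G)(x-f)+\dot{\bar y}X+\dot\lambda_A(\Psi+sG).
$$

For large $t$, the first term is nonpositive by convexity of $V$. The next two are $o(G+\bar y)$. For the last two, we distinguish two cases.

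1. **$s\le0$.** Here $G\ge1/2$. Bounded payoffs give $|X|\lesssim t$, so $\dot{\bar y}X=O(\bar y)=o(1)$. The function $\Psi+sG$ has derivative $sG'$, so it is at most $\Psi(0)$. Since $0<\dot\lambda_A\to0$, both terms are at most $o(G)$.
2. **$s>0$.** Here $\dot{\bar y}X\le0$. Also $\Psi+sG\lesssim(1+s)G(s)$, and the right side is eventually decreasing in $s$. Comparing $s$ with $\bar s$ bounds the last term by a constant times $\dot\lambda_A\bar s\,(G+\bar y)$. Finally, $\dot\lambda_A\bar s\lesssim\varepsilon\to0$.

Thus $\dot E\le o(y+\bar y)$, and integration gives $E\le o(|H|+\lambda_B)$.

For $s<0$, we have $\Psi(s)\ge|s|/2$. So $\bar ys+\Psi(s)\ge\Psi(s)/2$ for all $s$ once $\bar y\le1/4$. Therefore

$$
V(r)+\frac{\lambda_A}{2\lambda_B}\Psi(s)\le o(1+|r|).
$$

The function $V$ is strictly convex, with minimum zero at $r_\star$. Hence $r\to r_\star$, which completes the induction.

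It follows that the distribution of $b$ converges to the product with marginals $1/3$, and that $H_j\sim r_\star\lambda_B=o(t)$. If $\alpha_B\le\alpha_A$, the last display also gives $\Psi(s_j)\to0$. Then $s_j\to\infty$, so $y_j\to0$ and, by (6), the gate probability tends to zero. □

**Quiet trajectories.** Call a trajectory *quiet* if eventually $x_j\ge0$ for all $j$. The quiet initializations form a countable union of closed sets.

Each $x_j$ is positive at arbitrarily late times. Otherwise $X_j$ would be bounded above, giving $\liminf y_j\ge1/2$ and contradicting $H_j=o(t)$. So the best response switches infinitely often on every trajectory that is not quiet. To prove switching, it suffices to show that the quiet initializations form a null set.

## C LOCAL ESTIMATES

**Proof overview.** The remaining proofs have four steps.

1. **Quiet trajectories have small oscillations** (Lemma 2).
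2. **Differences of quiet trajectories can be averaged.** After weighting the sites, Lemma 3 replaces their equations by a constant linear system.
3. **The averaged system restricts the quiet set.** In the loop it has an expanding direction. In a chain it forces differences at site 1 to decay too fast for area preservation.
4. **An energy estimate gives stability.** Lemma 4 loses one power of $\omega$ per full link, which matches Step 3.

From now on, chain games use Hedge with a common exponent. Define a new time by $d\tau=\omega\,dt/t$. Primes on functions of time denote $\tau$-derivatives. The logarithm of a tame function has $\tau$-derivative $O(1/\omega)$.

Let $M\doteq C^{-1}\partial_rF(r_\star\mathbf 1,0)$. This matrix is nonnegative and lower triangular, with unit diagonal. Put

$$
u\doteq\frac{s-\bar s\mathbf 1}{\sigma},\qquad v\doteq\frac{\omega x}{Cd},\qquad \bar v\doteq\frac{\omega\varepsilon}{Cd}.
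$$

The next lemma adapts and quantifies Lemmas 2 and 4 of [1].

**Lemma 2.** *Every quiet trajectory satisfies*

$$
|u|+|v|=O(m),\qquad |r-r_\star\mathbf 1|=O(\rho), \tag{7}
$$

$$
u'=v-\bar v\mathbf 1+o(m),\qquad v'=-Mu+o(m)+O(\rho). \tag{8}
$$

*Proof.* We first assume that

$$
\pi\to0,\qquad D\pi\to0,\qquad |F(r_\star\mathbf 1,\pi)|+|\partial_\pi F(r_\star\mathbf 1,\pi)D\pi|=O(\rho). \tag{9}
$$

This is immediate in games without a gate. We treat the gate at the end. We use the exact equations

$$
Dr=d\Big(\frac y{\bar y}-\frac r{r_\star}\Big),\qquad Dx=\partial_rF\,Dr+\partial_\pi F\,D\pi. \tag{10}
$$

**A bound on $X$.** Since $r_j\to r_\star$, we have $\int_t^{2t}y_j\asymp t\bar y$. Some $t_1\in[t,2t]$ therefore has $G(s_j(t_1))\gtrsim\bar y(t)$, and so $s_j(t_1)\lesssim\bar s(t)$. On a quiet trajectory $X_j$ is eventually nondecreasing. Hence $|X_j|\lesssim\lambda_A\bar s\asymp t\varepsilon$.

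**A bound on $x$.** Let $\Sigma\doteq\sum_jx_j$, which tends to zero. The entries of $\mathbf 1^\top\partial_rF$ are eventually positive, and $y\ge0$. Thus (10) gives $D\Sigma\ge-K$ for some $K>0$. So $\Sigma$ stays above $\Sigma(t)/2$ on an interval of length $t\Sigma(t)/(2K)$ starting at $t$. Integrating and using the bound on $X$ gives $\Sigma^2\lesssim\varepsilon$. Hence $|x|\lesssim\sqrt\varepsilon$.

**Convergence of $u$.** The implicit function theorem gives $r=R(x,\pi)$ with $R$ smooth. Therefore

$$
H=\lambda_BR(0,\pi)+O(\lambda_B\sqrt\varepsilon).
$$

By (9), each coordinate of the first term has time derivative $(1+o(1))\bar y$.

Put $\theta=\varepsilon(t)^{1/4}$. The mean of $y_j$ on each of $[(1-\theta)t,t]$ and $[t,(1+\theta)t]$ is then $(1+o(1))\bar y(t)$. By (4) and monotonicity of $G$, these intervals contain times $t_-$ and $t_+$ with $s_j(t_\pm)=\bar s(t)+o(\sigma)$. Now

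$$
X_j(t_-)\le X_j(t)\le X_j(t_+),\qquad \lambda_A(t_\pm)=(1+O(\theta))\lambda_A(t),
$$

and $\theta\bar s=o(\sigma)$ by (5). Thus $u\to0$.

**The rate.** Equation (3) gives $u'=v-\bar v\mathbf 1+O(|u|/\omega)$. Equation (4) and Lemma 1(b) give $y/\bar y-\mathbf 1=-u+O(|u|^2+\rho)$. By (9), $|r-r_\star\mathbf 1|\lesssim|v|/\omega+\rho$. Substitution in (10) yields

$$
v'=-Mu+o(|u|+|v|)+O(\rho).
$$

Suppose $|(u,v)|/m\to\infty$ along times $\tau_n\to\infty$. Divide $(u,v)(\tau_n+\cdot)$ by its initial norm. The function $m$ changes by a factor $1+o(1)$ on bounded $\tau$-intervals. By Gronwall's inequality, a subsequence converges locally uniformly on $[0,\infty)$ to a nonzero solution of

$$
u'=v,\qquad v'=-Mu,\qquad v\ge0.
$$

Take the first $j$ for which $(u_j,v_j)$ is not identically zero. Triangularity gives $u_j'=v_j$ and $v_j'=-u_j$, so $v_j$ takes negative values. This contradiction proves (7), and (8) follows.

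**The gate.** Site 1 evolves independently of the others, so the argument above applies to it alone. It gives $s_1=\bar s+o(1)$ and $x_1=O(\varepsilon)$, hence $Ds_1=O(\log t)$. By (6), $g\asymp t^{-p(1-\alpha)}$ and $Dg=O(g\log t)\to0$. Since $F(r_\star\mathbf 1,g)=0$ for all $g$, condition (9) holds for the full chain. □

**Averaging.** Let $\delta$ be tame, with $\delta\to0$ and $\omega\delta\to\infty$. Define a slow time by $d\vartheta=\delta\,d\tau$; then $\vartheta\to\infty$. Call a bounded function *negligible* if its $d\vartheta$-integral over $[\vartheta,\vartheta+l]$ tends to zero as $\vartheta\to\infty$, uniformly in $l\in[0,1]$. We write $i$ for the imaginary unit and $z^*$ for the coordinatewise conjugate.

**Lemma 3.** *(a) If $\zeta$ is bounded and $\zeta'=in\zeta+o(1)$ for a nonzero integer $n$, then $\zeta$ is negligible.*

*(b) Suppose that*

$$
z'=-iz-\frac{i\delta}2\big(\Lambda z+\Gamma z^*\big)+o(\delta|z|),
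$$

*where $\Lambda-\Lambda_\infty$ and $e^{2i\tau}\Gamma$ are negligible for a constant matrix $\Lambda_\infty$. Then $w\doteq e^{i\tau}z$ satisfies, uniformly in $l\in[0,1]$,*

$$
w(\vartheta+l)=e^{-il\Lambda_\infty/2}w(\vartheta)+o(|w(\vartheta)|).
$$

*Both conclusions are uniform over families that satisfy the hypotheses uniformly.*

*Proof.* For (a), integration by parts gives

$$
in\int\zeta\delta\,d\tau=[\zeta\delta]-\int\zeta\delta'\,d\tau+o(1)=o(1),
$$

because $\delta\to0$ and $\delta'=O(\delta/\omega)$.

For (b), we have $dw/d\vartheta=-\frac i2\Lambda_\infty w+\mathcal Rw+o(|w|)$, where $\mathcal R$ is a negligible real-linear map. Gronwall's inequality bounds $w$ and $dw/d\vartheta$ on $[\vartheta,\vartheta+1]$ by a constant times $|w(\vartheta)|$. Integration by parts then gives $\int_\vartheta^{\vartheta+l}\mathcal Rw=o(|w(\vartheta)|)$. A second application of Gronwall's inequality proves the claim. □

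**Differences of trajectories.** Let $\Delta$ denote the difference between two trajectories with the same $\chi$ or $(J^A,J^B)$. Put $\hat s\doteq\Delta s/\sigma$ and $\hat r\doteq\omega\Delta r/d$. Equation (3) gives

$$
\hat s'=\frac{\omega\,\Delta x}{Cd}+O(\omega^{-1})\hat s,\qquad \hat r'=\frac{\Delta y}{\bar y}+O(\omega^{-1})\hat r, \tag{11}
$$

where both $O(\omega^{-1})$ factors are scalars.

## D BEST-RESPONSE THRESHOLD PROOFS

**Proof of Theorem 1.** We treat both loop games together. In the eight-player game, all terms involving $J^A$ or $J^B$ are absent. Define

$$
c_\infty\doteq\kappa c_1+c_2L(J^B)+c_3J^A(e_2+e_4).
$$

In the eight-player game, $c_\infty>0$. In the two-player game, Lemma 1(c) shows that $c_\infty$ is an affine function of $(J^A,J^B)$ that is not identically zero. By Fubini's theorem, we may fix $(J^A,J^B)$ with $c_\infty\ne0$.

For a large integer $K$, let $\mathcal Z_K$ be the closed set of initial states for which (7) holds with constant $K$ at all $t\ge K$. By Lemma 2, these sets cover the quiet states. We show that each is null. The derivation of (8), and every estimate below, is uniform over $\mathcal Z_K$.

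**The difference equation.** Take two trajectories from $\mathcal Z_K$. Let $P$ and $Q$ be the means of $\partial_rF/C$ and $-\sigma\partial_sY/\bar y$ along the segments joining their states. Equation (11) becomes

$$
\hat s'=P\hat r+O(\omega^{-1})\hat s,\qquad \hat r'=-Q\hat s+O(\omega^{-1})\hat r.
$$

Write $E_{jl}=e_je_l^\top$ and $N=E_{32}+E_{43}$. By (7), $P=I+\kappa N+O(\rho)$. By (4) and Lemma 1(b), the diagonal entries of $Q$ are $1+O(m)$ and its other entries are $O(\rho)$. Since $\hat s=\Delta u$ and $P\hat r=\Delta v$, both $\hat s$ and $\hat r$ tend to zero.

We need the $(2,4)$ entries more precisely. We have $\partial_{r_4}F_2(r,0)=\kappa F_1(r,0)f'(r_4)$. Taylor expansion at $(r_\star\mathbf 1,0)$ and Lemma 1(b) give

$$
P_{24}=\frac\kappa2\big(x_1^{(1)}+x_1^{(2)}\big)+\eta_BL(J^B)+O(\rho^2),\qquad \frac{Q_{24}}\rho\to c_3J^A(e_2+e_4), \tag{12}
$$

where superscripts label the two trajectories.

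**Weighting the sites.** Set $\delta\doteq\rho^{1/3}$. By (5), $\omega\delta\gtrsim\omega^{1/3}\to\infty$ and

$$
m/\delta\lesssim\omega\varepsilon^{2/3}+\delta^2\to0.
$$

Let $S\doteq\operatorname{diag}(\delta,1,\delta,\delta^2)$. Conjugation by $S$ multiplies entry $(2,4)$ by $\delta^{-2}$, and entries $(3,2)$ and $(4,3)$ by $\delta$. It multiplies every other entry by at most $\delta^{-1}$. Hence

$$
SPS^{-1}=I+\delta P_1+o(\delta),\qquad SQS^{-1}=I+\delta Q_1+o(\delta),
$$

where $P_1\doteq\kappa N+(P_{24}/\rho)E_{24}$ and $Q_1\doteq(Q_{24}/\rho)E_{24}$. Also $S'S^{-1}=O(1/\omega)=o(\delta)$. Thus $z\doteq S(\hat s+i\hat r)$ satisfies

$$
z'=-iz-\frac{i\delta}2\big[(P_1+Q_1)z+(Q_1-P_1)z^*\big]+o(\delta|z|). \tag{13}
$$

**Averaging the feedback.** Along either trajectory, put

$$
\zeta\doteq\frac{u_1+iv_1}{\omega\rho}-\frac{ic_1}{Cd_\infty}.
$$

Since $m\lesssim\omega\rho$, this function is bounded. Equation (8) gives $\zeta'=-i\zeta+o(1)$, and the definition of $v$ gives

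$$
x_1/\rho=c_1+Cd_\infty\operatorname{Im}\zeta+o(1).
$$

By Lemma 3(a), the functions $\zeta$, $\zeta^*$, $e^{2i\tau}$, $e^{2i\tau}\zeta$, and $e^{2i\tau}\zeta^*$ are all negligible. By (12), Lemma 3(b) therefore applies to (13) with

$$
\Lambda_\infty=\kappa N+c_\infty E_{24}.
$$

The eigenvalues of $\Lambda_\infty$ are zero and the three cube roots of $\kappa^2c_\infty\ne0$. One of them has positive imaginary part. Hence $T\doteq e^{-i\Lambda_\infty/2}$ has an eigenvalue of modulus greater than one.

**The quiet set is null.** Split $\mathbb C^4=W^+\oplus W^-$ into the spectral subspaces of $T$ for moduli greater than one and at most one. Choose $\theta>0$ and norms such that

$$
|Tw^+|\ge(1+3\theta)|w^+|,\qquad |Tw^-|\le(1+\theta)|w^-|,\qquad |w|=\max\{|w^+|,|w^-|\}.
$$

Let $w_n$ be the value of $e^{i\tau}z$ at $\vartheta=n$. There is $n_0$, common to all pairs in $\mathcal Z_K$, such that $|w_{n+1}-Tw_n|\le\theta|w_n|$ for $n\ge n_0$. For such $n$, the inequality $|w_n^+|\ge|w_n^-|$ implies

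$$
|w_{n+1}^+|\ge(1+2\theta)|w_n^+|\ge|w_{n+1}^-|.
$$

Since $w_n\to0$, we conclude that $w_{n_0}\notin W^+\setminus\{0\}$.

The vector $w_{n_0}$ is a fixed invertible real-linear function of the difference of the two states at $\vartheta=n_0$. So the image of $\mathcal Z_K$ at that time meets each translate of a fixed nonzero subspace in at most one point. This image is closed, and hence null by Fubini's theorem. The flow is a diffeomorphism, so $\mathcal Z_K$ is null. □

**Notation for the chains.** Put $h\doteq1-\alpha$ and $\nu\doteq(5\alpha-1)/(2h)$. Here $d$ is constant, and

$$
\omega\asymp t^{h/2},\qquad \rho\asymp\omega^{-2}\log\omega,\qquad m\asymp\omega^{-1}\log\omega,\qquad \nu h=2\alpha-h/2.
$$

The sign of $\alpha-\alpha^\star$ is the sign of $\nu-\mu$. When $p=0$, every gate probability below is replaced by 1.

**Proof of Theorem 2(ii).** Assume $\nu<\mu$. Fix $\chi$ and take two quiet trajectories. By (7), $|\hat s|+|\hat r|=O(m)$.

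Put $g_2\doteq G(p\bar s+\chi t^{-\alpha})$, and $g_j\doteq1$ for $j\ge3$. The function $g_2$ is tame and $g_2\asymp\omega^{-2p}$. By (6) and (7), both gate probabilities are $(1+O(m))g_2$, and $\Delta g=O(g_2|\hat s_1|)$. Also $\omega f(r_1)=O(m)$. So $Z_j\doteq\hat s_j+i\hat r_j$ satisfies, by (11),

$$
Z_j'=-iZ_j+\kappa g_j\operatorname{Im}Z_{j-1}+O\big(m|Z_j|+mg_j|Z_{j-1}|\big).
$$

For $j=1$, the terms involving $Z_0$ are absent.

**Small oscillations at site $k$ require smaller ones at site 1.** Choose $\theta\in(0,1)$ with $(k-1)\theta<\mu-\nu$, and set $\delta=\omega^{\theta-1}$. Define weights by $S_k=1$ and $S_{j-1}=S_jg_j/\delta$. Then $z_j\doteq S_jZ_j$ satisfies

$$
z'=-iz+\delta\kappa N\operatorname{Im}z+o(\delta|z|),
$$

where $N$ is now the $k\times k$ lower shift matrix. Lemma 3 applies with $\Lambda=\kappa N$ and $\Gamma=-\kappa N$. It gives

$$
w(\vartheta+l)=e^{-il\kappa N/2}w(\vartheta)+o(|w(\vartheta)|).
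$$

The last coordinate of $e^{-il\kappa N/2}w$ is a polynomial in $l$. Its coefficients are fixed nonzero multiples of the $k$ coordinates of $w$. Its maximum modulus on $[0,1]$ is therefore at least a positive constant times $|w|$. Since $z_k=Z_k=O(m)$, it follows that $|z|=O(m)$. Consequently,

$$
|Z_1|\lesssim\frac{m\,\delta^{k-1}}{g_2}\asymp\omega^{-\mu+(k-1)\theta}\log\omega=o(\omega^{-\nu}). \tag{14}
$$

**Area preservation.** Fix one quiet trajectory, if there is any. Site 1 evolves on its own. Its flow in $(X_1,H_1)$ preserves area, because $\dot X_1$ does not depend on $X_1$ and $\dot H_1$ does not depend on $H_1$.

Let $T_t$ send an initial state of site 1 to $\omega^\nu Z_1(t)$, with the difference taken from the fixed trajectory. This map is injective, and its Jacobian is

$$
\frac{\omega^{2\nu+1}}{\sigma d\,t^{2\alpha}}\asymp1.
$$

For any $R>0$, the sets $\{|T_n|\le R\text{ for all integers }n\ge n_0\}$ increase with $n_0$ and have area $O(R^2)$, uniformly in $n_0$. So $\{T_n\to0\}$ has area zero. By (14), it contains the initial site-1 state of every quiet trajectory with the given $\chi$. Fubini's theorem completes the proof. □

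**An accurate reference path.** Assume now that $\nu>\mu$, and fix $\chi$. For $n\ge0$, let $\mathcal S_n$ consist of the smooth functions of large $t$ whose $D$-derivatives of all orders, including order zero, are $O(t^{-nh+\theta})$ for every $\theta>0$.

Given $e^\circ\in\mathcal S_1$ and a scalar function $r\in r_\star+\mathcal S_1$, define

$$
s[r]\doteq G^{-1}\big(t^{-h}(\alpha r+Dr)\big),\qquad \mathcal Tr\doteq f^{-1}\big(t^{-h}(\alpha s[r]+Ds[r])-e^\circ\big).
$$

Explicitly,

$$
s[r]=h\log t-\log(\alpha r+Dr)+\log\big(1-t^{-h}(\alpha r+Dr)\big).
$$

The chain rule gives $s[r]\in h\log t-\log d+\mathcal S_1$ and $\mathcal Tr\in r_\star+\mathcal S_1$. If two inputs differ by an element of $\mathcal S_n$, then so do their values of $s[\cdot]$. Their images under $\mathcal T$ then differ by an element of $\mathcal S_{n+1}$. Hence $\mathcal T^{n+1}r_\star-\mathcal T^nr_\star\in\mathcal S_{n+1}$.

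Take $r^\circ=\mathcal T^nr_\star$ with $2n>\nu$, and put $s^\circ=s[r^\circ]$ and $x^\circ=\frac d{dt}(t^\alpha s^\circ)$. Then

$$
\frac d{dt}(t^\alpha r^\circ)=G(s^\circ),\qquad x^\circ=f(r^\circ)+e^\circ+O(\omega^{-2-\nu}),\qquad x^\circ\sim\alpha h\,t^{-h}\log t. \tag{15}
$$

We apply this construction to the sites in order, with

$$
e_1^\circ=0,\qquad e_2^\circ=\kappa g^\circ f(r_1^\circ),\qquad e_j^\circ=\kappa f(r^\circ_{j-1})\quad(j\ge3).
$$

Here $g^\circ\doteq G(ps_1^\circ+\chi t^{-\alpha})$ lies in $\mathcal S_0$, so each $e_j^\circ$ lies in $\mathcal S_1$. For an actual trajectory, put

$$
\tilde s_j\doteq s_j-s_j^\circ,\qquad \tilde r_j\doteq r_j-r_j^\circ,\qquad \tilde e_j\doteq x_j-x_j^\circ-f(r_j)+f(r_j^\circ).
$$

The next estimate adds a forcing term to the energy of [1, Lemma 1].

**Lemma 4.** *If $\tilde e_j=O(\omega^{-2-\psi})$ with $0<\psi<\nu$, then $|\tilde s_j|+\omega|\tilde r_j|=O(\omega^{-\psi})$.*

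*Proof.* Drop the index $j$, and define the nonnegative convex potentials

$$
\mathcal V\doteq t^h\int_0^{\tilde r}(\tilde r-\xi)f'(r^\circ+\xi)\,d\xi,\qquad \mathcal W\doteq t^h\int_0^{\tilde s}(\tilde s-\xi)\,|G'(s^\circ+\xi)|\,d\xi.
$$

By (3) and (15),

$$
D\tilde s=-\alpha\tilde s+\mathcal V_{\tilde r}+t^h\tilde e,\qquad D\tilde r=-\alpha\tilde r-\mathcal W_{\tilde s}.
$$

Appendix B gives $r\to r_\star$ and $s\to\infty$. Uniformly over the ranges of integration,

$$
f'(r^\circ+\xi)=C+o(1),\qquad t^h|G'(s^\circ+\xi)|=(d+o(1))e^{-\xi}.
$$

Moreover $Dr^\circ\to0$, $Ds^\circ\to h$, and $(G''/G')(s^\circ+\xi)\to-1$ uniformly. At fixed deviations, this gives $t\partial_t\mathcal V=(h+o(1))\mathcal V$ and $t\partial_t\mathcal W=o(\mathcal W)$.

Put $\mathcal E_0=\mathcal V+\mathcal W$. The same estimates give

$$
\mathcal V\asymp t^h\tilde r^2,\quad \tilde r\mathcal V_{\tilde r}=(2+o(1))\mathcal V,\quad \mathcal W\asymp\tilde s+e^{-\tilde s}-1,\quad |\tilde s|+|\mathcal W_{\tilde s}|\lesssim\sqrt{\mathcal E_0}+\mathcal E_0.
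$$

In particular, $|\tilde s\tilde r|\lesssim(t^{-h/2}+|\tilde r|)\mathcal E_0=o(\mathcal E_0)$. So $\mathcal E\doteq\mathcal E_0-\frac h4\tilde s\tilde r$ equals $(1+o(1))\mathcal E_0$. Differentiating and using $\nu h=2\alpha-h/2$, we obtain

$$
D\mathcal E=-\nu h\Big(\mathcal V+\frac12\tilde s\,\mathcal W_{\tilde s}\Big)+o(\mathcal E)+O\big(\omega^{-\psi}\sqrt{\mathcal E}\big). \tag{16}
$$

Convexity gives $\tilde s\mathcal W_{\tilde s}\ge\mathcal W$. With Young's inequality, (16) yields $D\mathcal E\le-\frac{\nu h}4\mathcal E+O(t^{-\psi h})$. Hence $\mathcal E\to0$.

It follows that $\tilde s\to0$, and so $\tilde s\mathcal W_{\tilde s}=(2+o(1))\mathcal W$. Equation (16) now gives

$$
D\mathcal E\le-\frac{(\nu+\psi)h}{2}\,\mathcal E+O(t^{-\psi h}).
$$

Since $\nu>\psi$, an integrating factor yields $\mathcal E=O(t^{-\psi h})=O(\omega^{-2\psi})$. Finally, $\mathcal E\asymp\tilde s^2+\omega^2\tilde r^2$. □

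**Proof of Theorem 2(i).** Put $\psi_1=\nu$, and $\psi_j=\nu+2p-(j-1)$ for $j\ge2$. Since $p\le1/2$ and $\nu>\mu\ge1$, we have $1<\psi_j\le\nu$ for all $j\le k$. We claim that, for every $\psi\in(0,\psi_j)$,

$$
\tilde e_j=O(\omega^{-2-\psi}),\qquad |\tilde s_j|+\omega|\tilde r_j|=O(\omega^{-\psi}). \tag{17}
$$

By Lemma 4, the first estimate implies the second. We prove the first by induction.

1. **$j=1$.** Equation (15) gives $\tilde e_1=O(\omega^{-2-\nu})$.
2. **$j=2$.** Up to $O(\omega^{-2-\nu})$, we have $\tilde e_2=\kappa\big(gf(r_1)-g^\circ f(r_1^\circ)\big)$. Here $g\asymp\omega^{-2p}$, $g-g^\circ=O(\omega^{-2p}|\tilde s_1|)$, and $f(r_1^\circ)=O(\omega^{-1})$. So this term is $O(\omega^{-1-2p-\psi})$ for every $\psi<\nu$. That is the claim with $\psi_2=\nu+2p-1$.
3. **$j\ge3$.** We have $\tilde e_j=O(|\tilde r_{j-1}|+\omega^{-2-\nu})$. This gives the claim with $\psi_j=\psi_{j-1}-1$.

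Taking $\psi>1$ in (17) gives $x_j-x_j^\circ=o(\omega^{-2})=o(t^{-h})$. By (15),

$$
x_j\sim\alpha h\,t^{-h}\log t>0\qquad\text{for every }j.
$$

Thus each firm eventually strictly prefers action 0. So does the gate player, when present, whose advantage is $px_1$. Inspector $j$ strictly prefers action 0 at all times, because $y_j>0$. □
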